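\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Bb}{\mathbb B}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\xhat}{\hat x}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Local-to-Global Dynamic Feedback Stabilization of\\ Slowly Sensitive and Feedforward Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dissipative state-affine system that can be stabilized locally can be stabilized globally by a dynamic feedback. We determine how much of dissipativity this principle needs. It holds for every forward complete nonlinear system, with a closed convex set of input values, whose sensitivity to the initial condition is bounded by a nondecreasing function $\omega(t)$ such that $\int^{\infty}\diff t/\omega(t)=\infty$. Among log-concave $C^1$ bounds $\omega>1$, this integral condition is also necessary. The principle persists in forward complete cascades of such systems, even when they are driven by an arbitrary globally stabilizable subsystem. In particular, every locally stabilizable strict feedforward system is globally stabilizable by a dynamic feedback with arbitrarily small inputs, whatever its linearization and the growth of its nonlinearities. For state-affine systems that no small input makes exponentially unstable, local stabilizability and target detectability are necessary and sufficient for global dynamic output feedback stabilization.
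\end{abstract}

{\small Keywords: Global stabilization, Dynamic feedback, Feedforward systems, Bounded inputs, Output feedback, Non-uniform observability}

\section{Introduction}

The \emph{sensitivity} of a control system
\begin{equation}\label{E:system}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\U\subset\R^m,
\end{equation}
is the derivative of its state at time $t$ with respect to its initial state, the input being fixed. It is bounded for \emph{dissipative} state-affine systems, which are those of the form
\begin{equation}\label{E:affine}
\dot x=A(u)x+B(u),\qquad y=Cx,
\end{equation}
with $PA(u)+A(u)'P\leq0$ for a fixed positive definite matrix $P$. Sacchelli, Brivadis, Andrieu, Serres and Gauthier \cite{source} proved that such a system is globally stabilizable by dynamic output feedback if the pair $(C,A(0))$ is detectable and a \emph{locally} stabilizing state feedback exists. The passage from local to global is already remarkable when the whole state is measured, and it was extended in \cite{contractive} to systems that do not expand a Riemannian metric. In both works, the local feedback is applied to a virtual state, which stays near the target while it is slowly pulled towards the true state. This succeeds because the dynamics never pushes the two states apart.

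Trajectories do move apart in many systems of interest, starting with the double integrator. Their global stabilization has been obtained by other means. For linear systems with bounded inputs, the problem was solved by Sussmann, Sontag and Yang \cite{SSY}. For feedforward systems, it is the object of the forwarding and nested saturation designs \cite{Teel96,MP,JSK,Mazenc,APA}. These rely on a stabilizable linearization, on a condition of Jurdjevic--Quinn type, or on a particular homogeneous approximation. In return, they can provide static feedback laws, and some of them allow couplings that we do not consider.

In this paper, we identify the rate of separation of trajectories up to which local stabilizability alone gives global stabilizability by dynamic feedback. For forward complete systems with $\U$ closed and convex, a nondecreasing bound $\omega(t)$ on the sensitivity suffices when $1/\omega$ is not integrable. Thus a growth of order $t\log t$ is harmless, whereas there are counterexamples of order $t\log^2t$. In a cascade, the bound is only needed for each block separately, and the block that drives all the others may be any globally stabilizable system. This yields a forwarding theorem with no nondegeneracy condition: integrations can be added globally to a forward complete, globally stabilizable system exactly when they can be added locally. The controller is time-invariant, finite-dimensional and as regular as the local one.

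We then return to \eqref{E:affine} and replace dissipativity by the absence of exponential instability under small inputs. In that class, we characterize global output feedback stabilizability with an explicit controller. For comparison, the separation principles of \cite{switched,templates} need no growth condition, but they assume observability at the target, use hybrid controllers, and hold on compact subsets of the basin of the given state feedback.

The virtual state is borrowed from \cite{source,contractive}. What changes in the main proof is its route: it travels along the image by the flow of a fixed segment, one block after the other. We also use sample-and-hold estimates as in \cite{CLSS}, and Coron's idea \cite{Coron} of building feedback laws from continuous families of open-loop controls.

Section~\ref{sec:main} contains the statements and Section~\ref{sec:proof} their proofs. Examples are given in Section~\ref{sec:appli}.

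\section{Main results}\label{sec:main}

\subsection{Problem statement}

Let $\U\subset\R^m$ be a closed convex set containing $0$. We suppose that $f$ and $\partial f/\partial x$ are continuous on $\R^n\times\R^m$ and that $f(0,0)=0$. An \emph{input} is a bounded measurable map $u:\R_+\to\U$, and $X(t,a,u)$ denotes the solution of \eqref{E:system} starting from $a$. We write $|\cdot|$ for Euclidean norms and the induced operator norms, and $\Bb_R$ for the closed ball of radius $R$ centered at $0$.

A \emph{dynamic feedback} is a system
\begin{equation}\label{E:feedback}
\dot w=g(x,w),\qquad u=k(x,w),\qquad w\in\R^q,
\end{equation}
where $g$ and $k$ are continuous and vanish at the origin, and $k$ takes values in $\U$. It is \emph{static} if $q=0$, and it is an \emph{output feedback} if $g$ and $k$ are continuous functions of $(y,w)$. We say that \eqref{E:system} is \emph{locally} (resp.\ \emph{globally}) \emph{stabilizable} if some dynamic feedback makes the origin of $\R^n\times\R^q$ locally (resp.\ globally) asymptotically stable. When closed-loop solutions are not unique, this refers to all of them.

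We write \eqref{E:system} as a cascade, with $x=(x_1,\dots,x_r,z)$ and $x_j\in\R^{n_j}$:
\begin{equation}\label{E:cascade}
\left\{
\begin{aligned}
\dot x_j&=f_j(x_j,\dots,x_r,z,u),\qquad 1\leq j\leq r,\\
\dot z&=f_{r+1}(z,u).
\end{aligned}
\right.
\end{equation}
The block $z$, also denoted by $x_{r+1}$, may be absent. Every system has this form with $r=1$ and no block $z$.

\subsection{Statement of the results}

\begin{assum}[Forward completeness]\label{A:complete}
For every $a\in\R^n$ and every input $u$, the solution $X(\cdot,a,u)$ is defined on $\R_+$.
\end{assum}

The next condition takes the place of dissipativity. It puts no bound on the sensitivity of $z$, nor on the influence of one block on another.

\begin{assum}[Slow sensitivity]\label{A:slow}
There exists $\eta>0$ with the following property. For every $R>0$, there is a nondecreasing function $\omega:\R_+\to[1,+\infty)$ such that
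\begin{equation}\label{E:osgood}
\int_0^{+\infty}\frac{\diff t}{\omega(t)}=+\infty
\end{equation}
and, for $1\leq j\leq r$,
\[
\left|\frac{\partial X_j}{\partial a_j}(t,a,u)\right|\leq\omega(t)
\]
whenever $|a|\leq R$, $|X_j(t,a,u)|\leq\eta$, and $u$ and the $X_i(\cdot,a,u)$, $i>j$, are bounded by $\eta$ on $[0,t]$.
\end{assum}

Our main theorem is the following.

\begin{thm}\label{T:main}
Under Assumptions~\ref{A:complete} and~\ref{A:slow}, system \eqref{E:cascade} is globally stabilizable if and only if it is locally stabilizable and its $z$-subsystem, if there is one, is globally stabilizable.

In that case, if $\lambda$ is a locally stabilizing static feedback of class $C^\ell$, $0\leq\ell\leq\infty$, then the global feedback \eqref{E:feedback} can be chosen with $q=n+1$, $g\in C^\infty$, $k\in C^\ell$, and $k(x,w)=\lambda(x)$ near the origin.
\end{thm}

Condition \eqref{E:osgood} is the exact threshold.

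\begin{thm}\label{T:sharp}
Let $\omega\in C^1(\R_+,(1,+\infty))$ be nondecreasing and log-concave. Consider the class of forward complete systems \eqref{E:system} such that $|\frac{\partial X}{\partial a}(t,a,u)|\leq\omega(t)$ for all $t$, $a$, $u$. Every locally stabilizable system of this class is globally stabilizable if and only if \eqref{E:osgood} holds.
\end{thm}

The simplest cascades are those in which each block is an integrator. Without a block $z$, they are called \emph{strict feedforward} systems.

\begin{cor}\label{C:forwarding}
Suppose that $f_j$ does not depend on $x_j$ for $1\leq j\leq r$, and that \eqref{E:cascade} is locally stabilizable.
\begin{enumerate}
\item[(i)] If the $z$-subsystem is forward complete and globally stabilizable, then \eqref{E:cascade} is globally stabilizable.
\item[(ii)] If there is no block $z$, then for every $\epsilon>0$, \eqref{E:cascade} is globally stabilizable with $|u|\leq\epsilon$.
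\end{enumerate}
\end{cor}

Theorem~\ref{T:main} is an existence result. When each block is nonexpansive for some norm, a formula is available.

\begin{thm}\label{T:explicit}
Suppose that there is no block $z$, and that there exist $\eta>0$ and norms $\|\cdot\|_j$ on $\R^{n_j}$ such that
\begin{equation}\label{E:blocks}
\Big\|\exp\Big(t\frac{\partial f_j}{\partial x_j}(x,u)\Big)\Big\|_j\leq1,\qquad t\geq0,\ x\in\R^n,\ u\in\U\cap\Bb_\eta,\ 1\leq j\leq r.
\end{equation}
Let $\lambda$ be a locally stabilizing static feedback, and set
\begin{equation}\label{E:explicit}
u=\lambda(\xhat),\qquad
\dot{\xhat}_j=f_j(\xhat,u)+\alpha\,\frac{x_j-\xhat_j}{\sqrt{1+|x_j-\xhat_j|^2}},\qquad 1\leq j\leq r.
\end{equation}
Then $0$ has arbitrarily small open neighborhoods $\D$, diffeomorphic to $\R^n$, such that for all small enough $\alpha>0$ the origin of the closed loop is asymptotically stable, and $\R^n\times\D$ is a positively invariant subset of its basin of attraction.
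\end{thm}

For state-affine systems, the cascade structure is a consequence of a spectral condition.

\begin{assum}[No exponential instability]\label{A:growth}
There exists $\eta>0$ such that every product $e^{t_1A(u_1)}\cdots e^{t_NA(u_N)}$, with $t_i\geq0$ and $u_i\in\U\cap\Bb_\eta$, has spectral radius at most $1$.
\end{assum}

\begin{thm}\label{T:output}
Let $A$ and $B$ be continuous, with $B(0)=0$, and let Assumption~\ref{A:growth} hold. Then \eqref{E:affine} is globally stabilizable by dynamic output feedback if and only if it is locally stabilizable and $(C,A(0))$ is detectable.
\end{thm}

\subsection{Discussion on the results}

\begin{rem}[on Assumption~\ref{A:slow}]
Let $r=1$, with no block $z$. Only trajectories with both ends in a compact set are involved, so the assumption does not depend on the coordinates. For the same reason, it holds with $\omega$ constant as soon as the flow does not expand some continuous Finsler metric. For $r\geq2$, the sensitivity of the whole system may violate \eqref{E:osgood}: it is of order $t^{n-1}$ for a chain of $n$ integrators.
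\end{rem}

\begin{rem}[on Assumption~\ref{A:growth}]
The assumption says that no small, periodic, piecewise constant input makes $\dot x=A(u)x$ exponentially unstable. Dissipative systems satisfy it. When $A$ is constant, it means that no eigenvalue has positive real part, which is necessary if $\U$ is bounded. Hence Theorem~\ref{T:output}, whose proof does not use the convexity of $\U$, contains the output feedback stabilizability statements of both \cite{source} and \cite{SSY}. A condition on $A(0)$ alone would not do: $\dot x=u(1-x)$ is locally stabilizable and has $A(0)=0$, but no input moves the point $x=1$.
\end{rem}

\section{Proofs}\label{sec:proof}

We use the following three classical facts.
\begin{enumerate}
\item[(F1)] If $0$ is asymptotically stable for a continuous vector field $F$, then its basin of attraction is open and carries a $C^\infty$ function $W\geq0$ that vanishes only at $0$, has compact sublevel sets, and satisfies $\nabla W\cdot F\leq-W$ \cite{Kurzweil,TP}.
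\item[(F2)] For a forward complete system, the set of points reached from a compact set, in a bounded time and with input values in a compact subset of $\U$, is bounded \cite[Proposition~5.1]{LSW}.
\item[(F3)] The basin of an asymptotically stable equilibrium of a complete smooth vector field on an $n$-dimensional manifold is diffeomorphic to $\R^n$ \cite{Wilson}.
\end{enumerate}

In Sections~\ref{sec:steer} to~\ref{sec:conv}, Assumptions~\ref{A:complete} and~\ref{A:slow} are in force, the $z$-subsystem is globally stabilizable, and $\lambda$ is a locally stabilizing static feedback. After composing $\lambda$ with a bounded smooth map equal to the identity near $0$, we may suppose that $\lambda$ is bounded. Let $W$ be given by (F1) for $x\mapsto f(x,\lambda(x))$, and let $\Omega(c)=\{W\leq c\}$.

\subsection{All states can be steered near $0$}\label{sec:steer}

Let $S_t(\xi)=X(t,\xi,\lambda(\xi))$, where the input is held constant.

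\begin{lem}\label{L:sample}
For $0<c\leq\bar c$, there exist $h,\delta>0$ such that
\[
W(S_t(\xi))\leq\max\{W(\xi)-\delta t,\ c/2\},\qquad \xi\in\Omega(\bar c),\ t\in[0,h].
\]
\end{lem}

\begin{proof}
As $t\to0$, $S_t(\xi)\to\xi$ uniformly on $\Omega(\bar c)$. So, for $h$ small and $t\leq h$, we have $W(S_t(\xi))\leq c/2$ if $W(\xi)\leq c/4$. If $c/4\leq W(\xi)\leq\bar c$, uniform continuity gives $\nabla W(S_t(\xi))\cdot f(S_t(\xi),\lambda(\xi))\leq-c/8$. Take $\delta=c/8$.
\end{proof}

Fix $c>0$ such that $|x|\leq\eta/2$ and $|\lambda(x)|\leq\eta$ on $\Omega:=\Omega(c)$. By Lemma~\ref{L:sample} with $\bar c=c$, there are $h>0$ and $\nu\in(0,\eta/2)$ such that
\begin{equation}\label{E:margin}
S_t(\Omega)\subset\Omega\quad\text{for }t\in[0,h],\qquad S_h(\Omega)+\Bb_\nu\subset\Omega.
\end{equation}

A \emph{plan} on $\Bb_R$ is a finite sequence $(h_l,u_l)_{0\leq l<N}$ of bounded durations $h_l\in C^\infty(\R^n,\R_+)$ and of values $u_l\in C^0(\Bb_R,\U)$. To run it from $a\in\Bb_R$, one applies $u_0(a)$ during a time $h_0(a)$, then $u_1(a)$ during a time $h_1(a)$, and so on. The final state $E(a)$ depends continuously on $a$.

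\begin{lem}\label{L:plan}
There exists $\rho>0$ such that, for every $R>0$, there is a plan on $\Bb_R$ whose durations vanish on $\Bb_\rho$ and which satisfies $E(\Bb_R)\subset\Omega$.
\end{lem}

\begin{proof}
Choose $\rho_0>0$ with $\Bb_{2\rho_0}\subset\Omega$. Let $(g_0,k_0)$ be a globally stabilizing dynamic feedback for the $z$-subsystem, and let $W_0(z,w)$ be given by (F1) for its closed loop. Choose $c_0>0$ and $\rho\in(0,\rho_0/3)$ such that
\[
W_0(z,w)\leq c_0\ \Longrightarrow\ |z|\leq\rho_0,\qquad\qquad |z|\leq3\rho\ \Longrightarrow\ W_0(z,0)\leq c_0.
\]
If there is no block $z$, any $\rho\in(0,\rho_0/3)$ will do. For $i=1,2$, let $\chi_i\in C^\infty(\R^n,[0,1])$ be equal to $0$ for $|a|\leq i\rho$ and to $1$ for $|a|\geq(i+1)\rho$.

Fix $R$, which we may take larger than $3\rho$. We prove the following property by descending induction on $j=r+1,\dots,1$. The lemma is the case $j=1$.
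\begin{enumerate}
\item[$(H_j)$] There exist a plan on $\Bb_R$ with durations vanishing on $\Bb_\rho$, and a continuous map $\xi:\Bb_R\to\Omega$, such that $\xi_i=E_i$ for all blocks $i\geq j$, and $\xi=E$ on $\Bb_{2\rho}$.
\end{enumerate}

\noindent\textbf{Step 1: $(H_{r+1})$ holds.}
The pair $(k_0,g_0)$ is a static feedback for the system $\dot z=f_{r+1}(z,u)$, $\dot w=v$. Apply Lemma~\ref{L:sample} to it, with the levels $c_0$ and $\bar c=c_0+\max_{|z|\leq R}W_0(z,0)$, and call $h^0,\delta^0$ the resulting constants. Starting from $(a_{r+1},0)$, perform $N\geq\bar c/(\delta^0h^0)$ sample-and-hold steps, each of duration $h^0\chi_2(a)$. The successive values of $k_0$ define a plan. At its end $W_0\leq c_0$: if $|a|\leq3\rho$ this inequality holds throughout, and otherwise all steps have full length. Hence $|E_{r+1}|\leq\rho_0$. If there is no block $z$, take the empty plan instead.

In both cases $E(a)=a$ on $\Bb_{2\rho}$. We set $\xi=(\pi(E_1,\dots,E_r),E_{r+1})$, where $\pi$ is the projection onto the ball of radius $\rho_0$. This map takes values in $\Bb_{2\rho_0}\subset\Omega$.

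\medskip
\noindent\textbf{Step 2: $(H_{j+1})$ implies $(H_j)$.}
Let $E$ and $\xi$ be given by $(H_{j+1})$, and let $R'>0$ bound $|E|$ and $|\xi|$ on $\Bb_R$. Let $\omega$ be associated with $R'$ by Assumption~\ref{A:slow}. Define
\[
s_0=0,\qquad s_{l+1}=\min\Big\{1,\ s_l+\frac{\nu}{2R'\,\omega((l+1)h)}\Big\}.
\]
Since $\omega$ is nondecreasing, \eqref{E:osgood} gives $\sum_l1/\omega(lh)=+\infty$. So $s_N=1$ for some $N$, which does not depend on $a$.

Fix $a\in\Bb_R$, and count time from the end of the plan. Set
\[
\bar h=h\chi_1(a),\qquad \gamma(s)=\xi(a)+s\,(E(a)-\xi(a)),\qquad \xi^0=\xi(a).
\]
Once $\xi^0,\dots,\xi^l$ are known, let $u$ be equal to $\lambda(\xi^i)$ on $[i\bar h,(i+1)\bar h)$ for $i\leq l$. Define $\xi^{l+1}$ as the point $S_{\bar h}(\xi^l)$ with its block $j$ replaced by $X_j((l+1)\bar h,\gamma(s_{l+1}),u)$. All the $\xi^l$ depend continuously on $a$. The blocks $i>j$ of $\gamma(s)$ do not depend on $s$, and they evolve independently of the other blocks. Therefore
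\begin{equation}\label{E:track}
\xi^l_i=X_i(l\bar h,\gamma(s_l),u),\qquad i\geq j.
\end{equation}

We claim that $\xi^l\in\Omega$ for all $l$. If $|a|\leq2\rho$, then $\gamma$ is constant and the replacements change nothing. In that case $\xi^l=X(l\bar h,E(a),u)$, and the claim follows from the first inclusion in \eqref{E:margin}.

Now let $|a|>2\rho$, so that $\bar h=h$, and suppose that $\xi^0,\dots,\xi^l\in\Omega$. Consider the curve
\[
Y(s)=X_j((l+1)h,\gamma(s),u),\qquad s\in[s_l,s_{l+1}].
\]
By \eqref{E:track} and the cascade structure, $Y(s_l)$ is the block $j$ of $S_h(\xi^l)$, so $|Y(s_l)|\leq\eta/2$. Since $X_j$ does not depend on the blocks $i<j$ of the initial state, and $\gamma_i$ is constant for $i>j$,
\[
\frac{\diff Y}{\diff s}=\frac{\partial X_j}{\partial a_j}((l+1)h,\gamma(s),u)\,\big(E_j(a)-\xi_j(a)\big).
\]
On $[0,(l+1)h]$, the input $u$ is bounded by $\eta$. So are the blocks $i>j$ of $X(\cdot,\gamma(s),u)$, because they are blocks of the points $S_t(\xi^{l'})\in\Omega$, with $l'\leq l$ and $t\leq h$. Assumption~\ref{A:slow} thus bounds the speed of $Y$ by $2R'\omega((l+1)h)$ as long as $|Y|\leq\eta$. By the choice of $s_{l+1}$, the curve covers a length at most $\nu<\eta/2$ in that region, so it never leaves it. Hence $|\xi^{l+1}-S_h(\xi^l)|\leq\nu$, and $\xi^{l+1}\in\Omega$ by \eqref{E:margin}. The claim is proved.

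Append the steps $(h\chi_1,\lambda(\xi^l))_{0\leq l<N}$ to the plan. The new final state is $X(N\bar h,\gamma(1),u)$. By \eqref{E:track}, its blocks $i\geq j$ are those of $\xi^N$, and it equals $\xi^N$ when $|a|\leq2\rho$. This is $(H_j)$.
\end{proof}

\subsection{Construction of the feedback}\label{sec:feedback}

Fix $c_1\in(0,c)$ such that $\Omega(c_1)\subset\Bb_{\rho/2}$. We first turn each plan into a time-varying feedback that depends on a stored approximation $\mu$ of the initial state.

\begin{lem}\label{L:smooth}
For every $R>0$, there exist $T\geq1$, $\sigma\in(0,\rho/2)$ and a bounded map $\kappa:\R\times\R^n\times\R^n\to\U$ such that:
\begin{enumerate}
\item[(i)] $\kappa(t,\mu,x)=\beta_0(t,\mu)+\beta_1(t,\mu)\lambda(x)$ with $\beta_0$, $\beta_1$ of class $C^\infty$;
\item[(ii)] $\kappa(t,\mu,x)=\lambda(x)$ if $|\mu|\leq\rho$ or $t\notin(0,T)$;
\item[(iii)] if $|\mu|\leq R$, every solution of $\dot x=f(x,\kappa(t,\mu,x))$ with $|x(0)-\mu|\leq\sigma$ satisfies $x(T)\in\Omega(c_1)$.
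\end{enumerate}
\end{lem}

\begin{proof}
Take the plan of Lemma~\ref{L:plan}, and set $t_l(\mu)=\sum_{i<l}h_i(\mu)$ and $T=1+\sup t_N+\log(2c/c_1)$. Let $0<\sigma<\min\{1,\rho/2\}$. Composing $u_l$ with the projection onto $\Bb_R$ and mollifying, we get a smooth map $\tilde u_l$ on $\R^n$, with values in the convex hull of $u_l(\Bb_R)$, such that $|\tilde u_l-u_l|\leq\sigma$ on $\Bb_R$. Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\sigma,+\infty)$. Define
\[
\kappa(t,\mu,x)=\lambda(x)+\sum_{l<N}\big[\theta(t-t_l(\mu))-\theta(t-t_{l+1}(\mu))\big]\big(\tilde u_l(\mu)-\lambda(x)\big).
\]
The brackets are nonnegative and their sum is at most $1$. So $\kappa$ takes values in a compact convex subset of $\U$ that does not depend on $\sigma$. Properties (i) and (ii) follow from the formula.

Let $x$ be as in (iii), with input $u$. Let $x^*$ and $u^*$ be the trajectory and the input of the plan run from $\mu$. By (F2), $x$ and $x^*$ stay in a ball that does not depend on $\mu$ or $\sigma$. Let $\Lambda$ bound $|f|$ and $|\partial f/\partial x|$ there, for the input values under consideration. Gr\"onwall's inequality yields
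\[
|x(t_N+\sigma)-E(\mu)|\leq\Lambda\sigma+e^{\Lambda T}\Big(\sigma+\int_0^{t_N}|f(x^*,u)-f(x^*,u^*)|\diff t\Big).
\]
We have $u=\tilde u_l(\mu)$ for $t_l+\sigma\leq t\leq t_{l+1}$. Hence $|u-u^*|\leq\sigma$ outside a subset of $[0,t_N]$ of measure at most $N\sigma$, and the right-hand side tends to $0$ with $\sigma$, uniformly in $\mu$ and in the solution. For $\sigma$ small, it follows that $x(t_N+\sigma)\in\Omega(2c)$. After that time $u=\lambda(x)$, so $\dot W\leq-W$ and $x(T)\in\Omega(c_1)$.
\end{proof}

The controller tries these feedback laws one after the other, for larger and larger radii, and samples the state before each attempt. We define the schedule by induction, starting from $\tau_1=1$. Suppose that $\tau_i$ and $\kappa_1,\dots,\kappa_{i-1}$ are known.
\begin{itemize}
\item Let $\U_i\subset\U$ be a compact set containing the values of $\lambda,\kappa_1,\dots,\kappa_{i-1}$. By (F2), choose $R_i\geq i$ such that the trajectories starting in $\Bb_i$ with inputs in $\U_i$ stay in $\Bb_{R_i}$ up to time $\tau_i+i+1$.
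\item Let $T_i,\sigma_i,\kappa_i$ be given by Lemma~\ref{L:smooth} for the radius $R_i$.
\item Choose $\tau_i'\in(\tau_i,\tau_i+1]$, then a smooth function $G_i\geq0$ supported in $(\tau_i,\tau_i')$ with $\int G_i\geq1$, such that
\begin{equation}\label{E:window}
2R_i\,e^{-\int G_i}+(\tau_i'-\tau_i)\max_{\Bb_{R_i}\times\U_i}|f|\leq\sigma_i.
\end{equation}
\item Set $\tau_{i+1}=\tau_i'+T_i$. In particular $\tau_{i+1}\geq i+1$.
\end{itemize}
Let $G=\sum_iG_i$ and $I=\Omega(c_1)\times\Bb_\rho$. Let $\psi\in C^\infty(\R^{2n},[0,1])$ be supported in $I$ and equal to $1$ near the origin. The controller has state $w=(\mu,\tau)\in\R^n\times\R$ and reads
\begin{equation}\label{E:controller}
\left\{
\begin{aligned}
u&=\lambda(x)+\sum_{i\geq1}\big(\kappa_i(\tau-\tau_i',\mu,x)-\lambda(x)\big),\\
\dot\mu&=\big(G(\tau)+\psi(x,\mu)\big)(x-\mu),\\
\dot\tau&=1-\psi(x,\mu)-\psi(x,\mu)\tanh\tau.
\end{aligned}
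\right.
\end{equation}
The $i$-th term of the sum vanishes unless $\tau\in(\tau_i',\tau_{i+1})$ and $|\mu|>\rho$. So $u\in\U$, and \eqref{E:controller} is a dynamic feedback with the dimension, regularity and local form announced in Theorem~\ref{T:main}.

Along any closed-loop solution, $|\dot\tau|\leq1$. Moreover $\mu(t)$ is an average of $\mu(t_0)$ and of past values of $x$, so
\begin{equation}\label{E:average}
|\mu(t)|\leq\max\Big\{|\mu(t_0)|,\ \max_{[t_0,t]}|x|\Big\},\qquad t\geq t_0.
\end{equation}
On a bounded time interval, $\tau$ is bounded, hence so are $u$, then $x$ by (F2), and then $\mu$. All maximal solutions are therefore defined on $\R_+$.

\subsection{Local asymptotic stability}

\begin{lem}\label{L:local}
The origin of the closed loop \eqref{E:cascade}, \eqref{E:controller} is stable. Every solution such that $(x,\mu)(t_0)\in I$ for some $t_0$ converges to it.
\end{lem}

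\begin{proof}
Let $(x,\mu)(t_0)\in I$. As long as $|x|\leq\rho$, \eqref{E:average} gives $|\mu|\leq\rho$, so that $u=\lambda(x)$ and $x\in\Omega(c_1)\subset\Bb_{\rho/2}$. By continuity, this lasts for all $t\geq t_0$. Hence $\dot W\leq-W$ and $x\to0$.

If the initial condition is small, then $x$ and $\mu$ remain small. Thus $\psi\equiv1$ and $|\tau|$ does not increase. This proves stability.

We next check that $\int_0^{+\infty}(G(\tau)+\psi)\diff t=+\infty$. Suppose that $\psi$ is integrable along the solution. Then $\tau\to+\infty$, because $\dot\tau\geq1-2\psi$. Since $\dot\tau\leq1$, we get $\int G(\tau)\diff t\geq\int G(\tau)\dot\tau\diff t=+\infty$, as required.

Together with $x\to0$, this implies $\mu\to0$. So eventually $\psi=1$ and $\dot\tau=-\tanh\tau$, which gives $\tau\to0$.
\end{proof}

\subsection{All trajectories converge to $0$}\label{sec:conv}

\begin{lem}\label{L:enter}
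Along every solution of \eqref{E:cascade}, \eqref{E:controller}, the pair $(x,\mu)$ enters $I$.
\end{lem}

\begin{proof}
Suppose that it does not. Then $\psi\equiv0$ and $\tau(t)=\tau(0)+t$. Let $i\geq\max\{1,|x(0)|,|\mu(0)|,|\tau(0)|\}$ be an integer. The clock $\tau$ starts at or below $\tau_i$ and reaches $\tau_i'$ within a time $\tau_i+i+1$. Until then, the input lies in $\U_i$, so $x$ and $\mu$ stay in $\Bb_{R_i}$. For $\tau\in[\tau_i,\tau_i']$,
\[
\frac{\diff}{\diff t}(\mu-x)=-G_i(\tau)(\mu-x)-f(x,u).
\]
By \eqref{E:window}, we have $|\mu-x|\leq\sigma_i$ when $\tau=\tau_i'$.

For $\tau\in[\tau_i',\tau_{i+1}]$, $\mu$ is constant and $u=\kappa_i(\tau-\tau_i',\mu,x)$. By Lemma~\ref{L:smooth}, $x\in\Omega(c_1)$ when $\tau=\tau_{i+1}$. This remains true until $\tau=\tau_{i+1}'$, since $u=\lambda(x)$ in between. At that time, the estimate above with $i+1$ in place of $i$ gives $|\mu|\leq|x|+\sigma_{i+1}\leq\rho$. So $(x,\mu)\in I$, a contradiction.
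\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
If the local feedback is static, sufficiency and the last assertion follow from Lemmas~\ref{L:local} and~\ref{L:enter}. If it is dynamic, add the block $\dot w=v$ on top of the cascade, with $(u,v)\in\U\times\R^q$. The extended system satisfies both assumptions, has the same $z$-subsystem, and is locally stabilized by a static feedback. A globally stabilizing dynamic feedback for it is also one for \eqref{E:cascade}.

Conversely, a globally stabilizing feedback is locally stabilizing. Regarding $x_1,\dots,x_r$ as additional controller states, it is also a globally stabilizing dynamic feedback for the $z$-subsystem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:forwarding}]
The blocks $x_r,\dots,x_1$ are obtained by successive integrations. So Assumption~\ref{A:complete} holds and $\partial X_j/\partial a_j$ is the identity, and Theorem~\ref{T:main} applies. For (ii), replace $\U$ by $\U\cap\Bb_\epsilon$. Local stabilizability is preserved, because $k$ may be composed with a smooth map that has a small range and is the identity near $0$.
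\end{proof}

\subsection{The threshold is sharp}

\begin{proof}[Proof of Theorem~\ref{T:sharp}]
If \eqref{E:osgood} holds, apply Theorem~\ref{T:main} with $r=1$ and no block $z$. Suppose now that $1/\omega$ is integrable. Set $p(s)=\int_s^{+\infty}\diff t/\omega(t)$, and let $b\geq0$ be the limit at infinity of the nonincreasing function $\dot\omega/\omega$. Define
\[
\varphi(x)=bx\quad\text{for }x\leq0,\qquad\qquad \varphi(p(s))=\frac1{\omega(s)}\quad\text{for }s\geq0.
\]
The derivative of $\varphi$ at $p(s)$ is $\dot\omega(s)/\omega(s)$, and $\omega(s)\to+\infty$. So $\varphi$ is $C^1$ on $(-\infty,p(0)]$. Since $\varphi(p(0))<1$, we can extend it to a $C^1$ function $\varphi\leq1$ on $\R$ that is nondecreasing up to some point $\bar x>p(0)$, has a negative derivative beyond $\bar x$, and vanishes at some $x^*>\bar x$.

The system $\dot x=\varphi(x)$, on which the input has no effect, is forward complete. Take $x^*$ as the target. It is exponentially stable, and it is not globally stabilizable because $0$ is another equilibrium. It remains to bound the sensitivity, which is $\varphi(X(t,a))/\varphi(a)$ when $\varphi(a)\neq0$.
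\begin{itemize}
\item If $a\leq0$, it equals $e^{bt}\leq\omega(t)$.
\item If $a=p(s)$ and $t\leq s$, then $X(t,a)=p(s-t)$. The sensitivity is $\omega(s)/\omega(s-t)$, which is at most $\omega(t)/\omega(0)$ by log-concavity.
\item If $a=p(s)$ and $t>s$, it is at most $1/\varphi(a)=\omega(s)\leq\omega(t)$.
\item If $p(0)\leq a\leq\bar x$, it is at most $1/\varphi(a)\leq\omega(0)$.
\item If $a>\bar x$, it is at most $1$, since $\varphi$ decreases on the positively invariant set $(\bar x,+\infty)$.
\end{itemize}
In all cases it is bounded by $\omega(t)$.
\end{proof}

\subsection{Explicit feedback and output feedback}

\begin{proof}[Proof of Theorem~\ref{T:explicit}]
For later use, we let the plant be $\dot x=f(x,u)+d(t)$, with $d$ continuous and bounded. We show that the solutions starting in $\R^n\times\D$ are defined on $\R_+$ and stay in this set, that they tend to $0$ if $d\to0$, and that they remain small if the initial condition and $\sup|d|$ are small.

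Let $W$ be given by (F1) for $x\mapsto f(x,\lambda(x))$. Let $\D=\{W<c\}$, with $c$ so small that $|\lambda|\leq\eta$ on $\{W\leq c\}$. The vector field $-(c-W)\nabla W$ is complete on $\D$ and has $0$ as a globally asymptotically stable equilibrium. So $\D$ is diffeomorphic to $\R^n$ by (F3).

Set $\eps=\xhat-x$ and $M=\max_{W\leq c}|\nabla W|$. While $\xhat\in\D$,
\begin{equation}\label{E:W}
\frac{\diff}{\diff t}W(\xhat)\leq-W(\xhat)+\alpha M\min\{\sqrt r,|\eps|\}.
\end{equation}
Let $\alpha\leq c/(2M\sqrt r)$. Then $W(\xhat)\leq\max\{W(\xhat(0)),c/2\}$, so $\xhat$ stays in $\D$ whatever $x$ does.

With the notation $x_{>j}=(x_{j+1},\dots,x_r)$, the error satisfies
\[
\dot\eps_j=\Gamma_j\eps_j-\frac{\alpha\,\eps_j}{\sqrt{1+|\eps_j|^2}}+\Delta_j,
\]
where
\[
\Gamma_j=\int_0^1\frac{\partial f_j}{\partial x_j}(x_j+s\eps_j,x_{>j},u)\diff s,\qquad
\Delta_j=f_j(\xhat_j,\xhat_{>j},u)-f_j(\xhat_j,\xhat_{>j}-\eps_{>j},u)-d_j.
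\]
By \eqref{E:blocks}, the logarithmic norm of $\partial f_j/\partial x_j$ for $\|\cdot\|_j$ is nonpositive. The logarithmic norm is convex, so the same holds for $\Gamma_j$. Rescale the norms so that $|\cdot|\leq\|\cdot\|_j$. The upper right Dini derivative of $V_j=\|\eps_j\|_j$ then satisfies
\[
D^+V_j\leq-\frac{\alpha V_j}{\sqrt{1+V_j^2}}+\|\Delta_j\|_j.
\]
Hence $V_j$ is bounded on a bounded interval if $\Delta_j$ is, tends to $0$ if $\Delta_j$ does, and remains small if $V_j(0)$ and $\sup|\Delta_j|$ are small. Since $(\xhat,u)$ stays in a fixed compact set, $\Delta_j$ inherits each of these three properties from $(\eps_{>j},d)$. By descending induction on $j$, they hold for $\eps$. By \eqref{E:W}, they also hold for $\xhat$, and hence for $x$.
\end{proof}

The next lemma is standard in the theory of matrix semigroups (compare \cite{BW}). We include its short proof.

\begin{lem}\label{L:flag}
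Under Assumption~\ref{A:growth}, a linear change of coordinates turns \eqref{E:affine} into a cascade with no block $z$ that satisfies \eqref{E:blocks}.
\end{lem}

\begin{proof}
We restrict the input values to $\U\cap\Bb_\eta$. The products in Assumption~\ref{A:growth} form a semigroup $\mathcal S$ containing the identity. In a basis adapted to a maximal chain of $\mathcal S$-invariant subspaces, $\mathcal S$ is block upper triangular, and so is each $A(u)$. The $j$-th diagonal blocks form a semigroup $\mathcal S_j$ with no nontrivial invariant subspace. Let $\mathcal M$ be its linear span, which is an algebra.

Suppose that $Q\in\mathcal M$ satisfies $\tr(HQ)=0$ for all $H\in\mathcal M$. Then all positive powers of $HQ$ have zero trace, so $HQ$ is nilpotent. If $Qv\neq0$ for some $v$, the invariant subspace $\mathcal MQv$ is the whole space. Then $HQv=v$ for some $H$, which is impossible. So $Q=0$.

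The linear forms $Q\mapsto\tr(HQ)$, $H\in\mathcal S_j$, therefore span the dual of $\mathcal M$. Each of them is bounded by $n$ on $\mathcal S_j$, since all eigenvalues have modulus at most $1$. Hence $\mathcal S_j$ is bounded, and the norm $\|v\|_j=\sup_{H\in\mathcal S_j}|Hv|$ satisfies \eqref{E:blocks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:output}]
Suppose that a globally stabilizing output feedback exists. Local stabilizability is immediate. If $Ce^{tA(0)}a\equiv0$, then $(e^{tA(0)}a,0)$ is a closed-loop solution, so it tends to $0$. Hence $(C,A(0))$ is detectable.

Conversely, we may assume that the local feedback $\lambda$ is static. Indeed, adding $\dot w=v$ to the system and $w$ to the output preserves both Assumption~\ref{A:growth} and detectability. Use the coordinates of Lemma~\ref{L:flag}, and choose $L$ such that $A(0)-LC$ is Hurwitz. After decreasing $\eta$, the matrices $A(u)-LC$, $|u|\leq\eta$, have a common strict quadratic Lyapunov function. Consider the observer
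\begin{equation}\label{E:observer}
\dot\zeta=A(u)\zeta+B(u)+L(y-C\zeta),
\end{equation}
and apply \eqref{E:explicit} with $\zeta$ in place of $x$, taking $\D$ and $\alpha$ as in the previous proof.

By \eqref{E:W}, $\xhat$ stays in $\D$, so $|u|\leq\eta$. Solutions are thus defined on $\R_+$, and $x-\zeta$ decays exponentially, with uniform constants. Now $\zeta$ obeys the plant equation with the perturbation $d=LC(x-\zeta)$. By the proof of Theorem~\ref{T:explicit}, the origin is stable and attracts all $(x,\zeta,\xhat)\in\R^n\times\R^n\times\D$. A diffeomorphism from $\D$ onto $\R^n$ fixing $0$ puts the controller in the form \eqref{E:feedback}.
\end{proof}

\section{Examples and applications}\label{sec:appli}

\begin{exmp}[Degenerate forwarding]
Let $\U=\R$, let $\phi$ be any smooth function, and consider
\[
\dot x_1=\sin^3z_1+z_2^2\,\phi(z,u),\qquad \dot z_1=z_2,\qquad \dot z_2=\sin z_1+u.
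\]
The $z$-subsystem is an inverted pendulum. It is forward complete and globally stabilized on $\R^2$ by $u=-\sin z_1-z_1-z_2$. The linearization of the whole system is not stabilizable. Take $\lambda=-\sin z_1-s-z_2$, where $s=z_1+x_1$. The closed loop has a center manifold on which $(s,z_2)=O(x_1^2)$, and there $\dot x_1=-x_1^3+O(x_1^4)$. So $\lambda$ is locally stabilizing. By Theorem~\ref{T:main}, a smooth dynamic feedback of dimension $4$ stabilizes the system globally and agrees with $\lambda$ near the target. No estimate on $\phi$ is needed.
\end{exmp}

\begin{exmp}[Resonant oscillators]
Let the harmonic oscillator of \cite{source} drive a second one:
\[
\dot x_1=Jx_1+x_2,\qquad \dot x_2=(1+u)Jx_2+\begin{pmatrix}u\\0\end{pmatrix},\qquad y=\begin{pmatrix}0&1\end{pmatrix}x_1,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The matrix $A(0)$ has nontrivial Jordan blocks at $\pm i$, so the system is not dissipative. It is not uniformly observable either, since the output is scalar and $A(-1)$ has a two-dimensional kernel. The products in Assumption~\ref{A:growth} are block triangular with rotations on the diagonal, so that assumption holds. The Hautus test shows that the linearization is controllable and observable. By Theorem~\ref{T:output} and its proof, \eqref{E:explicit} and \eqref{E:observer} turn any linear feedback that stabilizes the linearization into a smooth globally stabilizing output feedback, with inputs as small as desired.
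\end{exmp}

\begin{exmp}[Polynomial systems above the threshold]
For an integer $\ell\geq1$, the system $\dot x=-x(1-x)^{2\ell}$ is exponentially stable at $0$ and has a second equilibrium at $1$. Its sensitivity is at most $1$ if $a\notin(0,1)$. If $a\in(0,1)$, then $v=1-x$ satisfies $0<v<1$ and $\dot v\leq v^{2\ell}$, so
\[
\frac{\partial X}{\partial a}(t,a)\leq\Big(\frac{v(t)}{v(0)}\Big)^{2\ell}\leq\big(1+(2\ell-1)t\big)^{1+\frac1{2\ell-1}}.
\]
Thus no growth exponent larger than $1$ guarantees the local-to-global principle, even for polynomial systems. For state-affine systems, by contrast, any subexponential growth is allowed by Theorem~\ref{T:output}. Lemma~\ref{L:flag} explains the difference.
\end{exmp}

\section{Conclusion}

The local-to-global principle found in \cite{source} for dissipative systems is governed by the integral condition \eqref{E:osgood} on the sensitivity, and it passes through forward complete cascades. For strict feedforward systems, global stabilizability by dynamic feedback is therefore a property of the germ of the system at the target. For state-affine systems without exponential instability, target detectability is all that output feedback requires in addition. We have not addressed static global feedback laws, nor output feedback for general nonlinear cascades.

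\end{document}
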